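# Online Robust Control of Nonlinear Systems without a Robustness Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent model chasing turns robust controllers for individual models into an online controller for a large set of models. It relies on a robustness margin: each controller must also work on all nearby models. We show that the margin can be dropped, and we find a sharp condition that replaces it.

Consider a continuous-time nonlinear system with adversarial disturbances and $n$ unknown parameters that enter linearly. Suppose that each model has a controller and a Lyapunov certificate valid for that model alone, and that the certificates have modulus of continuity $\omega$ in the parameter. If $\int_0\omega(r)\,dr/r$ converges, one online algorithm keeps the state bounded and matches the known-parameter guarantee up to an additive constant. If $\omega$ is concave and the integral diverges, there is a smooth planar system with such certificates that no controller stabilizes.

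The main tool is a new theorem on chasing nested convex sets. In any $n$-dimensional normed space, one selector makes only $O(nm\min\{n,m\}^6)$ moves longer than $2^{-m}$ times the initial diameter, for all $m$ at once. The dependence on $n$ is optimal for fixed $m$, and the dependence on $m$ is optimal for fixed $n$.

## 1 Introduction

We study the online control of a nonlinear system whose parameter is known only to lie in a large set. Ho, Le, Doyle and Yue (2021) split this problem in two. An *oracle* $\pi$ designs a controller for a given parameter, and a *selector* $\mathtt{SEL}$ picks parameters that are consistent with the data. If the oracle tolerates parameter errors of size $\rho$, and the consistent sets are convex subsets of $\mathbb R^n$ of diameter at most $D$, their algorithm makes $O(1+nD/\rho)$ times as many mistakes as the oracle.

This bound says nothing when $\rho=0$. Yet knowing how to control each individual model provides only an oracle with $\rho=0$. We treat this case and prove three results.

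- *Chasing at all scales.* One selector makes few moves of every size simultaneously (Theorem 2.3).
- *Guarantees without a margin.* Nominal designs can be run online, with bounded cost and state, whenever their certificates satisfy a Dini condition in the parameter. No matching, growth or excitation condition is imposed on the dynamics (Theorem 2.4 and Corollary 2.5).
- *Impossibility.* The Dini condition cannot be weakened, whatever the controller (Theorem 2.6).

In the discrete-time algorithm of Ho et al., the same selector makes the dependence on $D/\rho$ logarithmic, for all margins and objectives at once (Corollary 2.7).

### 1.1 Problem statement

The system is
$$\dot x=f(t,x,u,w)+F(t,x,u)\,\theta^*,\qquad \theta^*\in\mathsf K,\quad w(t)\in\mathcal W. \tag{1}$$
The functions $f$ and $F$ are continuous. The state is measured, and all solutions that start in a given closed set $\mathcal X\subset\mathbb R^d$ remain there. The disturbance is an arbitrary measurable signal with values in a compact set $\mathcal W$. Solutions are understood in the sense of Carathéodory.

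**Uncertainty.** The set $\mathsf K\subset\mathbb R^n$ is compact and convex. We fix any norm $\|\cdot\|$ on $\mathbb R^n$, write $\mathsf B$ for its unit ball, and let $D>0$ be the diameter of $\mathsf K$.

**Control objective.** We are given a locally bounded Borel cost $\ell(t,x,u)\ge0$. If $\ell$ takes values in $\{0,1\}$, then $\int_0^\infty\ell\,dt$ is the total time spent making mistakes.

**Algorithm design goal.** We want bounds on the total cost and on the state that hold for every $\theta^*$ and $w$.

Throughout, $C$ denotes an absolute constant that may change from line to line.

### 1.2 Motivation and related work

*Suppose that we can control the system for every known parameter. What more is needed to control it when the parameter is unknown?*

**Robustness margins.** Ho et al. regard a robust oracle as a minimal requirement for a well-posed problem. For nonlinear systems it is a substantial one. The feedback $u=-\theta x^2-x$ controls $\dot x=\theta x^2+u+w$ from every initial state. With any error in $\theta$, however, some trajectories escape in finite time. Later work applies model chasing to networked linear systems (Yu, Ho and Wierman, 2023) and proves it minimax optimal for a scalar problem (Ho, 2026).

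**Adaptive nonlinear control.** The classical global results need matching or growth conditions (Praly et al., 1991). Karafyllis and Krstic (2016) and Lopez and Slotine (2021) give certainty-equivalence designs for general systems without disturbances. In discrete time, fast growth of the nonlinearity can make adaptive stabilization impossible (Guo, 1997; Li and Xie, 2006). Our counterexample is in the spirit of these impossibility results.

Two ingredients of our algorithm come from this literature. Pomet and Praly (1992) estimate the parameter from the Lyapunov equation. Angeli and Mosca (2002) discard a controller when its Lyapunov inequality fails.

**Convex body chasing.** The total length needed to chase nested convex sets is well understood (Argue et al., 2019; Bubeck et al., 2020; Sellke, 2020). Chen, Liang and Wang (2026) determine its order in every $\ell_p$ norm. A length bound, however, still allows order $D/\rho$ moves of size $\rho$.

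For one prescribed $\rho$, the center of gravity method (Levin, 1965; Newman, 1965) stays within distance $\rho$ of the sets using $O(n\log(2+D/\rho))$ moves. But it does not limit the sizes of these moves, and their number diverges as $\rho\to0$. We need exact consistency together with a logarithmic count at every scale. We know of no earlier selector with this property.

### 1.3 Overview of the approach

For each $\theta$, the oracle supplies a feedback $\pi_\theta$ and a certificate $V_\theta$. We use $\pi_\theta$ until $V_\theta$ fails to decrease as promised. The failure yields a linear inequality on $\theta^*$, and the selector then picks a new parameter.

> **Algorithm 1** (tolerance $\varepsilon>0$). Set $t_0=0$ and $\mathsf P_0=\mathsf K$. For $k=0,1,\dots$:
>
> 1. Set $\theta_k=\mathtt{SEL}(\mathsf P_0,\dots,\mathsf P_k)$ and apply $u=\pi_{\theta_k}(t,x)$ from time $t_k$.
> 2. Track
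> $$E_k(t)=V_{\theta_k}(t,x(t))-V_{\theta_k}(t_k,x(t_k))+\int_{t_k}^t\ell,\qquad g_k(t)=\int_{t_k}^tF^\top\nabla_xV_{\theta_k}.$$
> 3. Let $t_{k+1}$ be the first time, if any, at which $E_k(t)=\frac\varepsilon2\big(2^{-k-1}+e^{-t_k}-e^{-t}\big)$.
> 4. Set $\mathsf P_{k+1}=\{\theta\in\mathsf P_k:\ g_k(t_{k+1})^\top(\theta-\theta_k)\ge E_k(t_{k+1})\}$.

Apart from the tolerance, the algorithm loses only when the certificate jumps at a switch. If the certificates have modulus $\omega$, the loss is at most $\sum_k\omega(\|\theta_{k+1}-\theta_k\|)$. Bounding this sum is the main difficulty.

**Theorem (informal).** *For concave $\omega$, the worst-case price of not knowing the parameter lies between*
$$\frac nC\int_0^D\frac{\omega(r)}r\,dr\qquad\text{and}\qquad Cn^7\int_0^D\frac{\omega(r)}r\,dr .$$
*For Hölder moduli it is linear in $n$. One selector achieves the upper bounds for every $\omega$.*

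## 2 Main result

### 2.1 Required conditions on procedure $\pi$

**Definition 2.1.** A *nominal oracle* assigns to each $\theta\in\mathsf K$ a continuous feedback $\pi_\theta(t,x)$ and a $C^1$ function $V_\theta(t,x)\ge0$ such that
$$\partial_tV_\theta+\nabla_xV_\theta^\top\big(f(t,x,\pi_\theta,w)+F(t,x,\pi_\theta)\theta\big)\le-\ell(t,x,\pi_\theta) \tag{2}$$
for all $t\ge0$, $x\in\mathcal X$ and $w\in\mathcal W$. We require $\pi_\theta$ and $\nabla_xV_\theta$ to be bounded on bounded sets of $(t,x)$, uniformly in $\theta$.

For a level $v\ge0$, define
$$\mathsf S_v=\{x\in\mathcal X:\ V_\theta(t,x)\le v\text{ for some }\theta\text{ and }t\},$$
$$\omega_v(r)=\sup\{V_{\theta'}(t,x)-V_\theta(t,x):\ \|\theta-\theta'\|\le r,\ x\in\mathcal X,\ V_\theta(t,x)\le v\}.$$
The oracle is *proper* if every $\mathsf S_v$ is bounded.

If $\theta^*$ is known, (2) bounds the total cost by $V_{\theta^*}(0,x_0)$. Nothing is assumed about the behavior of $\pi_\theta$ on any other model.

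### 2.2 Required conditions on procedure $\mathtt{SEL}$

A *selector* receives nonempty compact convex sets $\mathsf K\supset\mathsf P_0\supset\mathsf P_1\supset\cdots$ and picks $\theta_t\in\mathsf P_t$ using only $\mathsf P_0,\dots,\mathsf P_t$.

**Definition 2.2.** A selector has *fluctuation bound* $N$ if the following holds for every sequence of sets and every integer $m\ge1$. The time axis can be partitioned into at most $N(m)$ intervals, on each of which the selected points have diameter at most $2^{-m}D$.

In particular, fewer than $N(m)$ moves are longer than $2^{-m}D$.

### 2.3 Main results

#### 2.3.1 Chasing at all scales

**Theorem 2.3.** *There is an absolute constant $C_0$ such that, for every $n$, every norm and every $\mathsf K$, some selector $\mathtt{SEL}^*$ has the following properties.*

*(i) It has fluctuation bound $N(m)=C_0\,n\,m\min\{n,m\}^6$.*

*(ii) For every nondecreasing $\omega$ with $\omega(0)=0$,*
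$$\sum_t\omega(\|\theta_{t+1}-\theta_t\|)\le\Gamma(\omega):=7C_0\,n\sum_{m\ge0}\omega(2^{-m}D)\min\{n,m+1\}^6. \tag{3}$$

*Conversely, on a cube with the maximum norm, every selector can be forced to make at least $n(m/2-1)$ moves longer than $2^{-m}D$.*

Thus the moves of $\mathtt{SEL}^*$, sorted by length, decay exponentially. Directly from (3),
$$\Gamma(\omega)\le Cn^7\Big(\omega(D)+\int_0^D\omega(r)\frac{dr}r\Big).$$
For $\omega(r)=\alpha r^p$ with $p>0$, we have $\Gamma(\omega)\le C_p\,n\,\alpha D^p$, where $C_p$ depends only on $p$.

#### 2.3.2 Cost and safety guarantees without a margin

**Theorem 2.4.** *Run Algorithm 1 with a nominal oracle and $\mathtt{SEL}^*$. Let $v$ be any level for which $\mathsf S_v$ is bounded and*
$$V_{\theta_0}(0,x_0)+\Gamma(\omega_v)+\varepsilon\le v. \tag{4}$$
*Then, for every $\theta^*$ and $w$, each maximal closed-loop solution exists for all time and has finitely many switches in each bounded time interval. Moreover,*
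$$x(t)\in\mathsf S_v\ \text{ for all }t,\qquad\int_0^\infty\ell\,dt\le v .$$

The algorithm uses neither $v$ nor $\omega_v$. Any state constraint that holds on $\mathsf S_v$ is met at all times, including during learning.

**Corollary 2.5.** *For a proper oracle, the state is bounded and the total cost is finite, from every initial state, in each of the following cases.*

*(a) There is a finite nondecreasing $\omega$ with $\omega(0)=0$ and $\int_0^D\omega(r)\,dr/r<\infty$ such that $\omega_v\le\omega$ for all $v$. The cost is then at most $V_{\theta_0}(0,x_0)+\Gamma(\omega)+\varepsilon$.*

*(b) $\omega_v(r)\le\min\{A,\,h(v)r\}$, where $A>0$ is a constant and $\log h(v)=o(v)$ as $v\to\infty$.*

#### 2.3.3 Both conditions are sharp

Here a *controller* is any deterministic causal rule for which the closed loop has a unique solution on every interval $[0,T]$, for every parameter and disturbance. It may be discontinuous, use the whole past and apply probing inputs.

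**Theorem 2.6.** *Let $\mathsf K=[-1,1]^n$ with the maximum norm. There is a system (1) with a two-dimensional state that is smooth, periodic in $t$ and affine in $(u,w,\theta)$, and there is a state $x_0$, such that the following hold.*

*(i) For each known $\theta$, a smooth feedback brings every trajectory into a fixed compact set and keeps it there, for all disturbances.*

*(ii) For every controller, some $\theta^*$ and $w$ make the trajectory from $x_0$ unbounded.*

*(iii) Let $\omega:(0,\infty)\to(0,\infty)$ be concave and nondecreasing. There are a cost and a nominal oracle, with $V_\theta(0,x_0)=0$ for all $\theta$ and $\omega_v\le\omega$ for all $v$, for which the trajectory in (ii) costs at least*
$$\frac nC\int_0^1\omega(r)\frac{dr}r .$$
*If this integral diverges, the oracle is proper.*

*(iv) For $\omega\equiv1$, that oracle satisfies $\omega_v(r)\le\min\{1,\,e^{C(1+v/n)}r\}$.*

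Consequently, **a concave modulus guarantees online stabilizability if and only if it satisfies the Dini condition** $\int_0\omega(r)\,dr/r<\infty$. Part (iv) shows that the subexponential growth in Corollary 2.5(b) cannot be relaxed to exponential growth. These statements concern classes of systems. An individual system may of course be stabilizable for other reasons.

#### 2.3.4 Mistake guarantees for all margins at once

Ho et al. consider $x_{t+1}=f^*(t,x_t,u_t)$, where $f^*$ belongs to a set of maps $\mathbb T[\theta^*]$. Their consistent set $\mathsf P_t$ is the closure of the set of $\theta$ for which some $f\in\mathbb T[\theta]$ explains all transitions up to $x_t$. Their algorithm applies $u_t=\pi[\theta_t](t,x_t)$, where $\theta_t\in\mathsf P_t$ is chosen by the selector.

Given an objective, let $M_\rho$ be the largest number of mistakes on a time interval in which the transitions follow some $f\in\mathbb T[\theta]$ and all applied parameters are within $\rho$ of $\theta$.

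**Corollary 2.7.** *Suppose that the sets $\mathsf P_t$ are convex, and use $\mathtt{SEL}^*$. The following hold for every integer $m\ge1$.*

*(i) For every oracle, every objective and every $\rho>2^{-m}D$, there are at most $M_\rho N(m)$ mistakes.*

*(ii) Suppose that $\|f(t,x,\pi[\theta'](t,x))\|\le\alpha\|\theta-\theta'\|\,\|x\|+\beta$ whenever $f\in\mathbb T[\theta]$. If $2^m\ge2\alpha D$, then*
$$\|x_t\|\le2^{mN(m)}\big(2^{-t}\|x_0\|+2\beta\big).$$

For fixed $n$, the mistake bound grows like $\log(D/\rho)$ instead of $D/\rho$. The state bound grows like $\exp(O(\log^2(\alpha D)))$ instead of $\exp(O(\alpha D))$. The selector still knows nothing about the oracle, the objective or the margin.

**Remark.** We do not know whether the factor $\min\{n,m\}^6$ can be removed. Our selector uses exact integrals and centroids, and we make no claim about its running time.

## 3 Nominal control oracles

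Ordinary Lyapunov designs give nominal oracles after a change of scale. Let $\psi(W)=\log W+1/W-1$ for $W\ge1$, and $\psi(W)=0$ otherwise. This function is $C^1$, and it is 1-Lipschitz as a function of $\log W$.

Suppose that a $C^1$ function $W_\theta\ge Y(x)\ge0$ satisfies $\dot W_\theta\le1-W_\theta$ along the closed loop of model $\theta$. Then $V_\theta=\psi(W_\theta)$ satisfies (2) with $\ell=(1-1/Y)_+^2$. A bound on this cost bounds the time spent in $\{Y\ge1+\eta\}$ for every $\eta>0$.

**Example 1 (quadratic certificates).** If $W_\theta=x^\top M(\theta)x$ with $M(\theta)\succeq I$, then $\omega_v$ is at most the modulus of continuity of $M$ in operator norm. Hölder dependence of $M$ on $\theta$ therefore suffices, however fast $f$ and $F$ grow.

**Example 2 (unmatched uncertainty).** Let $\dot x_1=x_2+\theta\varphi(x_1)+w$ and $\dot x_2=u$, with $|w|\le1$ and any $C^1$ function $\varphi$. Set
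$$h=\sqrt{1+\varphi^2},\qquad\zeta=\frac{x_1+x_2+\theta\varphi}{h},\qquad\beta=\frac{\partial\zeta}{\partial x_1},\qquad W_\theta=\frac{x_1^2+\zeta^2}2 .$$
The feedback $u=-h[\beta(h\zeta-x_1)+hx_1+(1+\beta^2)\zeta]$ gives
$$\dot W_\theta=-x_1^2+x_1w-(1+\beta^2)\zeta^2+\beta\zeta w\le1-W_\theta .$$
The resulting oracle is proper. Since $|\partial_\theta\zeta|\le1$, it has $\omega_v(r)\le\sqrt2\,r$.

For Lipschitz certificates such as these, the Steiner point could replace $\mathtt{SEL}^*$. Its length bound does not reach either threshold in Corollary 2.5.

## 4 Consistent models chasing

Translate and rescale so that $D=1$ and $\mathsf K\subset\mathsf B$. We write $|\cdot|$ for volume.

At a single scale $r$, one can follow the centroid of $\mathsf P_t+r\mathsf B$ lazily and measure progress by volume. Such enlarged sets are used by Bubeck et al. (2020) and, at several scales, by Liu, Paes Leme and Schneider (2021). The obstacle is that a run at a fine scale may make long moves. If we confine it to a ball around a coarse point, it must restart whenever that point moves, and the counts at different scales multiply.

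We avoid this multiplication in two ways. The first loses no factor of $n$, and the second loses no factor of $m$.

### 4.1 Coarse scales

Let $J=\lceil\log_2(n+4)\rceil$ and
$$r_j=4\cdot2^{-2^{j-1}},\qquad\lambda_j=2^{1-j}j^{-2},\qquad\kappa_j=10^{-5}\lambda_j^3j^{-3},\qquad\sigma_j=\frac j{j+1}.$$
Define the operators
$$(T_j\phi)(x)=\Big(\frac1{|r_j\mathsf B|}\int_{x+r_j\mathsf B}\phi(y)^{1/\lambda_j}\,dy\Big)^{\lambda_j}.$$
For a nonempty compact convex set $\mathsf P\subset\mathsf B$, put
$$\phi_J=\mathbf 1_{\mathsf P+r_{J+1}\mathsf B},\qquad\phi_{j-1}=T_j\phi_j,\qquad\Psi(\mathsf P)=-\log\phi_0(0).$$
Information at scale $r_j$ enters $\Psi$ with weight $\lambda_j$, so all scales share one budget of order $n$. Iterated power means of this form appear in the Parisi formula (Guerra, 2003) and in multilevel entropic regularization (Asadi and Abbe, 2020).

The recursion defines a Markov chain $X_0^{\mathsf P}=0,X_1^{\mathsf P},\dots,X_J^{\mathsf P}$ with transition densities
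$$p_j(x,y)=\frac{\mathbf 1[\|y-x\|\le r_j]}{|r_j\mathsf B|}\Big(\frac{\phi_j(y)}{\phi_{j-1}(x)}\Big)^{1/\lambda_j}.$$
Lemma 4.1(a) shows that $\phi_0(0)>0$. Hence $\phi_j(X_j^{\mathsf P})>0$ almost surely for each $j$, and in particular $X_J^{\mathsf P}\in\mathsf P+r_{J+1}\mathsf B$.

Call a point $a$ *$\sigma$-central* for a bounded random vector $X$ if
$$|g(a)-\mathbb Eg(X)|\le\sigma\,\mathbb E|g(X)|\quad\text{for every affine }g:\mathbb R^n\to\mathbb R .$$
This is a variant of the zonoid depth of Koshevoy and Mosler (1997).

**Lemma 4.1.** *Let $\mathsf P'\subset\mathsf P\subset\mathsf B$ be nonempty compact convex sets, and let $1\le j\le J$.*

*(a) $0\le\Psi(\mathsf P)\le\Psi(\mathsf P')\le4n$.*

*(b) If $a$ is $\sigma$-central for $X_{j-1}^{\mathsf P}$ and $\sigma\le1$, then some point within $r_j$ of $a$ is $\sigma$-central for $X_j^{\mathsf P}$.*

*(c) If $\Psi(\mathsf P')-\Psi(\mathsf P)\le\kappa_j$, then every $\sigma_{j-1}$-central point for $X_j^{\mathsf P}$ is $\sigma_j$-central for $X_j^{\mathsf P'}$.*

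> **Algorithm 2.** Keep anchors $a_0=0,a_1,\dots,a_J$. When $\mathsf P_t$ arrives, find the least $j$ such that $\Psi$ has risen by more than $\kappa_j$ since $a_j$ was last chosen. At the first step take $j=1$. If such a $j$ exists, then for $i=j,\dots,J$ choose $a_i$ within $r_i$ of $a_{i-1}$ and $\sigma_{i-1}$-central for $X_i^{\mathsf P_t}$.

Chen, Liang and Wang (2026) also use a hierarchy of stored centers with restarts. Their analysis uses a different recursion of potentials and bounds total length.

**Proposition 4.2.** *Algorithm 2 is well defined and keeps $a_J\in\mathsf P_t+r_{J+1}\mathsf B$. The anchor $a_j$ is chosen at most $Cn8^jj^9$ times.*

### 4.2 Fine scales

Let $\delta=1/(4n)$, $\Lambda=24n\log(8n)$ and $s_k=2^{-\Lambda^{k-1}}$ for $k\ge1$. Call a point $c$ *deep* in a convex body $Q$ if $c\in(1-\delta)Q+\delta z$ for every $z\in Q$. Given centers $c_1,c_2,\dots$, define
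$$\mathsf P^0=\mathsf P_t,\qquad Q^k=\mathsf P^{k-1}+s_k\mathsf B,\qquad\mathsf P^k=\mathsf P^{k-1}\cap(c_k+2s_k\mathsf B).$$

> **Algorithm 3.** When $\mathsf P_t$ arrives, find the least $k$ such that $c_k$ is not deep in $Q^k$. At the first step take $k=1$. If such a $k$ exists, then for $i=k,k+1,\dots$ in turn, set $c_i$ to the centroid of $Q^i$. Output the unique point of $\bigcap_i\mathsf P^i$.

**Proposition 4.3.** *Algorithm 3 is a well-defined selector with fluctuation bound $Cn^2\log(8n)\,m$.*

The reason is that moving a deep center undoes only a bounded amount of progress at the finer scales, however much progress has been made there.

### 4.3 The selector

The selector $\mathtt{SEL}^*$ runs Algorithm 2 on the sets $\mathsf P_t$. It passes the sets $\mathsf P_t\cap(a_J+r_{J+1}\mathsf B)$ to Algorithm 3, which it restarts whenever $a_J$ is chosen again. It returns the output of Algorithm 3.

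## 5 Example: a system that no controller stabilizes

Let $\chi:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $\chi'\le2$. Let $b_1,b_2,b_3\ge0$ be smooth and 1-periodic, each with integral 1 over a period. Modulo 1, their supports lie in $(0,\frac13)$, $(\frac13,\frac23)$ and $(\frac23,1)$ respectively. Let $i(t)=1+(\lfloor t\rfloor\bmod n)$.

The system of Theorem 2.6 has state $(z,y)\in\mathcal X=\mathbb R\times[0,\infty)$, initial state $x_0=(0,2)$ and dynamics
$$\begin{aligned}\dot z&=b_1(t)\,u+b_2(t)\,(\theta_{i(t)}+w),\qquad|w|\le1,\\ \dot y&=\tfrac2n\,b_3(t)\big[2\chi\big(e^y(|z|-1)\big)-\chi(y)\big].\end{aligned} \tag{5}$$

In the first third of each unit interval, the controller commits to a guess of $-\theta_i$. The second third adds $\theta_i$ and the disturbance. The last third lowers $y$ if the result is good to precision $e^{-y}$, and raises $y$ if it is clearly not. Each failure reveals information about $\theta_i$, but it raises the required precision even faster.

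## References

- D. Angeli and E. Mosca. Lyapunov-based switching supervisory control of nonlinear uncertain systems. *IEEE Trans. Automat. Control* 47, 2002.
- C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta and Y. T. Lee. A nearly-linear bound for chasing nested convex bodies. *SODA*, 2019.
- A. R. Asadi and E. Abbe. Chaining meets chain rule: multilevel entropic regularization and training of neural networks. *JMLR* 21, 2020.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.
- Z. Chen, Y. Liang and X. Wang. Chasing nested convex bodies optimally. arXiv:2612.21049, 2026.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.
- F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.* 233, 2003.
- L. Guo. On critical stability of discrete-time adaptive nonlinear control. *IEEE Trans. Automat. Control* 42, 1997.
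- D. Ho. Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.
- D. Ho, H. M. Le, J. C. Doyle and Y. Yue. Online robust control of nonlinear systems with large uncertainty. *AISTATS*, 2021. arXiv:2103.11055.
- I. Karafyllis and M. Krstic. Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification, Part I: Design. arXiv:1609.03016, 2016.
- G. Koshevoy and K. Mosler. Zonoid trimming for multivariate distributions. *Ann. Statist.* 25, 1997.
- A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6, 1965.
- C. Li and L.-L. Xie. On robust stability of discrete-time adaptive nonlinear control. *Systems Control Lett.* 55, 2006.
- A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.
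- B. T. Lopez and J.-J. E. Slotine. Universal adaptive control of nonlinear systems. arXiv:2012.15815, 2021.
- D. J. Newman. Location of the maximum on unimodal surfaces. *J. ACM* 12, 1965.
- J.-B. Pomet and L. Praly. Adaptive nonlinear regulation: estimation from the Lyapunov equation. *IEEE Trans. Automat. Control* 37, 1992.
- L. Praly, G. Bastin, J.-B. Pomet and Z. P. Jiang. Adaptive stabilization of nonlinear systems. In *Foundations of Adaptive Control*, Springer, 1991.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
- C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Arch. Math.* 8, 1957.
- M. Sellke. Chasing convex bodies optimally. *SODA*, 2020.
- J. Yu, D. Ho and A. Wierman. Online adversarial stabilization of unknown networked systems. *Proc. ACM Meas. Anal. Comput. Syst.* 7, 2023.

## Appendix A: Proofs of the main results

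We use three classical facts. Here $Q\subset\mathbb R^n$ is a convex body and $\Delta Q=Q-Q$.

- **Grünbaum (1960).** A compact convex subset of $Q$ that misses the centroid of $Q$ has volume at most $(1-1/e)|Q|$.
- **Brunn–Minkowski; Rogers and Shephard (1957).** $2^n|Q|\le|\Delta Q|\le4^n|Q|$.
- **Prékopa (1973).** Integrating a log-concave function over some of its variables gives a log-concave function.

### A.1 Lemma 4.1

**Part (a).** Each $T_j$ is monotone and fixes constants, which gives the first two inequalities.

For the third, fix $\theta\in\mathsf P'$ and let $\beta_j$ be the infimum of the function $\phi_j$ of $\mathsf P'$ over $\theta+\frac12r_{j+1}\mathsf B$. Then $\beta_J=1$. If $\|x-\theta\|\le r_j/2$, then $x+r_j\mathsf B$ contains $\theta+\frac12r_{j+1}\mathsf B$. Hence
$$\beta_{j-1}\ge\beta_j\Big(\frac{r_{j+1}}{2r_j}\Big)^{n\lambda_j}\ge\beta_j\,e^{-n\lambda_j2^j}.$$
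Since $\|\theta\|\le1=r_1/2$, we get $\Psi(\mathsf P')\le-\log\beta_0\le2n\sum_jj^{-2}\le4n$.

**Part (b).** Drop the superscript $\mathsf P$. On the subspace $\{g(X_{j-1}):g\text{ affine}\}$ of $L^1$, the functional $g(X_{j-1})\mapsto g(a)-\mathbb Eg(X_{j-1})$ is well defined and has norm at most $\sigma$. By the Hahn–Banach theorem there is a random variable $\xi$ with $|\xi|\le\sigma$ and
$$g(a)=\mathbb E[(1+\xi)g(X_{j-1})]\quad\text{for all affine }g.$$
In particular $\mathbb E\xi=0$ and $a=\mathbb E[(1+\xi)X_{j-1}]$.

Let $a'=\mathbb E[(1+\xi)X_j]$. Then $g(a')-\mathbb Eg(X_j)=\mathbb E[\xi g(X_j)]$, so $a'$ is $\sigma$-central for $X_j$. Since $1+\xi\ge0$ has mean 1, we also have $\|a'-a\|\le r_j$.

**Part (c).** Write $\lambda=\lambda_j$. The proof has four steps.

*Step 1: comparison with expectations.* For measurable $h:\mathbb R^n\to[0,1]$, let
$$\mathcal N(h)=\frac{\big(T_1\cdots T_j(\phi_jh)\big)(0)}{\phi_0(0)} .$$
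Set $h_j=h$ and $h_{i-1}(x)=\mathbb E[h_i(X_i)^{1/\lambda_i}\mid X_{i-1}=x]^{\lambda_i}$, with $h_{i-1}=0$ where $\phi_{i-1}=0$. Then $T_i(\phi_ih_i)=\phi_{i-1}h_{i-1}$, so $\mathcal N(h)=h_0(0)$. All the exponents $1/\lambda_i$ lie in $[1,1/\lambda]$. Monotonicity of power means and the tower property give
$$\mathbb Eh(X_j)\le\mathcal N(h)\le\big(\mathbb Eh(X_j)^{1/\lambda}\big)^{\lambda}. \tag{6}$$

*Step 2: the law of $X_j$ changes little.* Let $\phi_i'$ be the functions of $\mathsf P'$, and let $h_i=\phi_i'/\phi_i\in[0,1]$, with $0/0=0$. Under the chain of $\mathsf P$, if $h_{i-1}(X_{i-1})=0$ then $h_i(X_i)=0$ almost surely. So on almost every path $x_0,\dots,x_j$ with $h_j(x_j)>0$, all the $h_i(x_i)$ are positive.

On such a path, the ratio of the path density for $\mathsf P'$ to that for $\mathsf P$ is
$$h_0(0)^{-1/\lambda_1}\prod_{i=1}^{j-1}h_i(x_i)^{1/\lambda_i-1/\lambda_{i+1}}\cdot h_j(x_j)^{1/\lambda}\ \ge\ h_j(x_j)^{1/\lambda},$$
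because all exponents except the last are negative.

Let $\nu$ and $\nu'$ be the laws of $X_j^{\mathsf P}$ and $X_j^{\mathsf P'}$. We have shown that both dominate the measure $h_j^{1/\lambda}\nu$. By (6), this measure has mass at least
$$\mathcal N(h_j)^{1/\lambda}=e^{-(\Psi(\mathsf P')-\Psi(\mathsf P))/\lambda}\ge1-\epsilon,\qquad\epsilon:=\kappa_j/\lambda .$$
Therefore $(\nu-\nu')_+$ and $(\nu'-\nu)_+$ each have mass at most $\epsilon$.

*Step 3: affine functions have exponential tails.* Let $g$ be affine with $M=\mathbb E|g(X_j)|>0$. Put
$$S(t)=\Pr(g(X_j)\ge t),\qquad G(t)=\mathcal N(\mathbf 1[g\ge t]).$$
By Prékopa's theorem, each $T_i$ preserves log-concavity, jointly in $x$ and any further variable. So $\phi_j(x)\mathbf 1[g(x)\ge t]$ is log-concave in $(x,t)$, and $G$ is log-concave. By (6), $S\le G\le S^\lambda$.

Markov's inequality gives
$$G(-4M/\lambda)\ge1-\lambda/4\ge e^{-\lambda/2},\qquad G(3M)\le3^{-\lambda}\le e^{-\lambda}.$$
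Thus $\log G$ falls by at least $\lambda/2$ over an interval of length at most $7M/\lambda$. By concavity, $S(3M+14M\tau/\lambda^2)\le e^{-\tau}$ for $\tau\ge0$. The same bound holds for $-g$.

Take $t=3M+14M\lambda^{-2}\log(2/\epsilon)$. For any measure $\mu\le\nu$ of mass at most $\epsilon$,
$$\int|g|\,d\mu\le t\epsilon+\mathbb E(|g(X_j)|-t)_+\le30\lambda^{-2}\epsilon\log(e/\epsilon)\,M\le\eta M,\qquad\eta:=\frac1{4j(j+1)}. \tag{7}$$
The last inequality uses $\epsilon=10^{-5}\lambda^2j^{-3}$ and $\log(e/\epsilon)\le13j$. The bound (7) is trivial when $M=0$. It holds in the same way for $\nu'$, with $M'=\int|g|\,d\nu'$ in place of $M$.

*Step 4: centrality is preserved.* Apply (7) to $(\nu-\nu')_+$ and to $(\nu'-\nu)_+$. This gives
$$M\le M'+\eta M,\qquad\Big|\int g\,d\nu-\int g\,d\nu'\Big|\le\eta(M+M').$$
If $a$ is $\sigma$-central for $\nu$ with $\sigma\le1$, it follows that
$$\Big|g(a)-\int g\,d\nu'\Big|\le\Big(\frac{\sigma+\eta}{1-\eta}+\eta\Big)M'\le(\sigma+4\eta)M'.$$
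Finally, $\sigma_{j-1}+4\eta=\sigma_j$. ∎

### A.2 Proposition 4.2

We claim that after each update, every $a_j$ is $\sigma_j$-central for $X_j^{\mathsf P_t}$. This is clear for $j=0$. An anchor that is kept was $\sigma_{j-1}$-central when it was chosen, and $\Psi$ has since risen by at most $\kappa_j$, so Lemma 4.1(c) applies. The anchors that are replaced can then be chosen in turn by Lemma 4.1(b). This proves the claim.

If an affine $g$ is nonnegative on $\mathsf P_t+r_{J+1}\mathsf B$, then $g(a_J)\ge(1-\sigma_J)\mathbb Eg(X_J)\ge0$. Hence $a_J$ lies in that set.

Consider the updates after the first whose least index is $i$. Each is preceded by a rise of $\Psi$ by more than $\kappa_i$, and these rises occur over disjoint time intervals. By Lemma 4.1(a) there are at most $4n/\kappa_i$ such updates. So $a_j$ is chosen at most $1+\sum_{i\le j}4n/\kappa_i\le Cn8^jj^9$ times. ∎

### A.3 Proposition 4.3

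*Step 1: losing depth costs volume.* Let $c$ be the centroid of $Q$, and suppose that $c$ is not deep in a convex body $Q'\subset Q$. Then some set $(1-\delta)Q'+\delta z\subset Q$ misses $c$. By Grünbaum's inequality and $(1-\delta)^n\ge3/4$,
$$|Q'|\le\tfrac43(1-1/e)|Q|\le e^{-1/6}|Q| . \tag{8}$$
In particular, the centroid of $Q$ is deep in $Q$.

A deep center $c_k$ lies in $Q^k$, so $\mathsf P^k$ is nonempty. After each update, therefore, all centers are deep, and the $\mathsf P^k$ are nested nonempty compact sets of diameter at most $4s_k$. The output is well defined.

*Step 2: a deep center preserves short chords.* If $c_k$ is deep in $Q^k$, then
$$\Delta\mathsf P^k\supset\delta\,\big(\Delta\mathsf P^{k-1}\cap4s_k\mathsf B\big). \tag{9}$$
To see this, let $z,z'\in\mathsf P^{k-1}$ with $\|z-z'\|\le4s_k$. Write $c_k=(1-\delta)(p+b)+\delta z$ with $p\in\mathsf P^{k-1}$ and $\|b\|\le s_k$. The points $(1-\delta)p+\delta z$ and $(1-\delta)p+\delta z'$ lie in $\mathsf P^{k-1}$ and are within $s_k+4\delta s_k\le2s_k$ of $c_k$. So both lie in $\mathsf P^k$, and their difference is $\delta(z-z')$.

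*Step 3: a coarse update undoes little progress.* Subscripts $t$ now denote the sets after the update at time $t$. Suppose that this update has least index $i<k$. Then $\mathsf P_t^{k-1}\subset\mathsf P_{t-1}^{i-1}$, and $\mathsf P_t^{k-1}$ has diameter at most $4s_{k-1}$. Applying (9) at time $t-1$ to the levels $i,\dots,k-1$ gives
$$\delta^{k-i}\Delta\mathsf P_t^{k-1}\subset\Delta\mathsf P_{t-1}^{k-1},\qquad\text{and hence}\qquad\delta^{k-i}\Delta Q_t^k\subset\Delta Q_{t-1}^k .$$
The volume bounds for difference bodies now yield
$$\log|Q_t^k|-\log|Q_{t-1}^k|\le n(k-i)\log(8n). \tag{10}$$

*Step 4: counting.* Fix a finite horizon. Let $R_k$ count the updates after the first whose least index is $k$.

The quantity $\log|Q_t^k|$ stays in an interval of length $n\log(2/s_k)\le2n\Lambda^{k-1}$. It can increase only at an update with least index below $k$, and then (10) applies. By (8), it falls by at least $1/6$ between each update counted by $R_k$ and the preceding choice of $c_k$. Therefore
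$$R_k\le12n\Lambda^{k-1}+\frac\Lambda4\sum_{i<k}(k-i)R_i .$$
Since $\sum_{l\ge1}l\Lambda^{-l}\le2/\Lambda$, induction gives $R_k\le24n\Lambda^{k-1}$.

Given $m$, take the least $k$ with $\Lambda^{k-1}\ge m+2$. While $c_k$ is unchanged, the outputs have diameter at most $4s_k\le2^{-m}$. The center $c_k$ changes at most $\sum_{i\le k}R_i\le48n\Lambda(m+2)$ times. ∎

### A.4 Theorem 2.3

**Part (i).** By Proposition 4.2, the sets passed to Algorithm 3 are nonempty. They are nested within each run, so $\mathtt{SEL}^*$ is a selector.

Suppose that $m\le n$. Take the least $j$ with $2^j\ge m+4$, so that $j\le J$. At all times,
$$\|\theta_t-a_j\|\le r_{j+1}+\dots+r_{J+1}\le2r_{j+1}.$$
While $a_j$ is unchanged, the outputs therefore have diameter at most $4r_{j+1}=2^{4-2^j}\le2^{-m}$. This gives at most $Cn8^jj^9\le Cnm^4$ intervals.

Suppose that $m>n$. Algorithm 3 is started at most $Cn8^JJ^9\le Cn^4\log^9(8n)$ times. By Proposition 4.3, the total number of intervals is at most $Cn^6\log^{10}(8n)\,m\le Cn^7m$.

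**Part (ii).** We may assume $\omega(D)<\infty$. Fix a finite horizon, and let $k_m$ count the moves longer than $2^{-m}D$. Then $k_0=N(0)=0$ and $k_m\le N(m)$. For all large $L$, the sum in (3) up to this horizon is at most
$$\sum_{m<L}\omega(2^{-m}D)(k_{m+1}-k_m).$$
After summation by parts, each $k_m$ with $m\ge1$ has a nonnegative coefficient. We may therefore replace $k_m$ by $N(m)$. It remains to note that $N(m+1)-N(m)\le7C_0n\min\{n,m+1\}^6$.

**The lower bound.** The adversary keeps a box and treats the coordinates cyclically. It replaces the current coordinate interval by the end quarter farthest from the selected point. In the $j$-th cycle this forces $n$ moves of length at least $4^{-j}D$. These moves are longer than $2^{-m}D$ whenever $j<m/2$. ∎

### A.5 Theorem 2.4

Differentiate $V_{\theta_k}$ along (1), apply (2) and integrate. This gives
$$E_k(t)\le g_k(t)^\top(\theta^*-\theta_k).$$
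So $\theta^*$ belongs to every $\mathsf P_k$, and Theorem 2.3 applies to this sequence of sets.

The function $E_k$ is continuous and starts strictly below its threshold, so $t_{k+1}>t_k$. The thresholds of the completed epochs and the current one sum to at most $\varepsilon$. We claim that during epoch $k$,
$$V_{\theta_k}(t,x(t))+\int_0^t\ell\ \le\ V_{\theta_0}(0,x_0)+\sum_{i<k}\omega_v(\|\theta_{i+1}-\theta_i\|)+\varepsilon\ \le\ v. \tag{11}$$
The second inequality follows from (3) and (4). For the first, the left side equals $V_{\theta_0}(0,x_0)$ plus the terms $E_i$ plus the jumps of the certificate at earlier switches. By induction, $V_{\theta_i}\le v$ at time $t_{i+1}$, so the jump there is at most $\omega_v(\|\theta_{i+1}-\theta_i\|)$. This proves (11).

Thus $x(t)$ stays in the bounded set $\mathsf S_v$. On any interval $[0,T]$, the input and $\dot x$ are then bounded, and the dual norm of $F^\top\nabla_xV_{\theta_k}$ is at most some $H>0$. If $t_{k+1}\le T$, then $\theta_{k+1}\in\mathsf P_{k+1}$ gives
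$$H(t_{k+1}-t_k)\,\|\theta_{k+1}-\theta_k\|\ge E_k(t_{k+1})\ge\tfrac\varepsilon2e^{-T}(t_{k+1}-t_k).$$
Every switch before time $T$ therefore moves the parameter by at least $\varepsilon e^{-T}/(2H)$. By Theorem 2.3 there are finitely many such switches. Hence every maximal solution is defined on $[0,\infty)$, and (11) gives both bounds. ∎

### A.6 Corollaries 2.5 and 2.7

**Corollary 2.5.** In case (a), take $v=V_{\theta_0}(0,x_0)+\Gamma(\omega)+\varepsilon$. In case (b), (3) gives
$$\Gamma(\omega_v)\le Cn^7A\log\big(2+h(v)D/A\big)=o(v),$$
so (4) holds for all large $v$. ∎

**Corollary 2.7.** For (i), take a finite initial part $[t_1,t_2]$ of an interval in the partition of Definition 2.2. All parameters applied there are within $2^{-m}D<\rho$ of $\theta_{t_2}$. They are therefore within $\rho$ of a parameter that explains all transitions up to $x_{t_2}$. So each interval of the partition contains at most $M_\rho$ mistakes.

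For (ii), consistency of $\theta_{t+1}$ gives
$$\|x_{t+1}\|\le\alpha\|\theta_{t+1}-\theta_t\|\,\|x_t\|+\beta .$$
The multiplier of $\|x_t\|$ is at most $\frac12$, except at fewer than $N(m)$ steps, where it is at most $\frac12\cdot2^m$. Any $l$ consecutive multipliers thus have product at most $2^{mN(m)-l}$. Unrolling the recursion gives the bound. ∎

### A.7 Theorem 2.6

**The nominal feedback.** On the support of $b_1$, set
$$\pi_\theta=-\tfrac12e^{2y+8/n}(z+\theta_{i(t)})^3,$$
and extend it using a smooth periodic cutoff in $t$ that vanishes near the integers. Let $\bar b_l(t)=\int_t^{\lfloor t\rfloor+1}b_l$, and define
$$\hat y=y+\tfrac4n\bar b_3,\qquad p=z+\bar b_2\theta_{i(t)},\qquad\xi=e^{\hat y}(|p|+\bar b_2-1),\qquad q_\theta=\chi\Big(\frac{\xi}{\sqrt{1+\bar b_1\xi^2}}\Big).$$
Along the closed loop of model $\theta$, the function $q_\theta$ is nonincreasing on each interval $[k,k+1)$:

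- In the first third, $\dot\xi=-\frac12b_1\xi^3$. So either $\xi\equiv0$ or $\xi^{-2}+\bar b_1$ is constant, and $q_\theta$ is constant.
- In the second third, $\bar b_1=0$, $\hat y$ is constant and $\dot p=b_2w$. So $|p|+\bar b_2$ does not increase.
- In the last third, $\bar b_1=\bar b_2=0$, $z$ is constant and $\hat y$ does not increase. If $|z|\le1$ then $q_\theta=0$, and otherwise $\xi$ does not increase. In this phase we also have $\chi(e^y(|z|-1))\le q_\theta$.

**Part (i).** At integer times $\bar b_1=1$, so $q_\theta=0$. Hence $q_\theta$ vanishes along the whole trajectory, and $\dot y=-\frac2nb_3\chi(y)$. So $y$ enters $[0,2]$ and stays there.

At the end of each first third we have $\xi<1$. It follows that $|z|\le|p|+\bar b_2\le2$ for the rest of that unit interval. During a first third, $z$ moves monotonically toward $-\theta_{i(t)}$. Thus $|z|\le2$ for all $t\ge1$.

**Part (ii).** The adversary chooses a constant value $d_k=\theta_{i(t)}+w(t)$ on each interval $[k,k+1)$. It also keeps an interval of admissible values for each coordinate, initially $[-1,1]$.

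At step $k$, the interval of the current coordinate is $[\mu-h,\mu+h]$ with $h=4^{-\lfloor k/n\rfloor}$. By causality, $z(k+\frac13)$ is determined by $d_0,\dots,d_{k-1}$. Choose $\varsigma\in\{\pm1\}$ with $\varsigma\,(z(k+\frac13)+\mu)\ge0$, and set
$$d_k=\mu+\varsigma(1+h/2).$$
Replace the interval by the one with endpoints $\mu+\varsigma h/2$ and $\mu+\varsigma h$. Each of its points is within 1 of $d_k$, and $|z(k+\frac23)|\ge1+h/2$.

Suppose that $y(k)=2+2k/n$, which holds for $k=0$. Then $e^{y(k)}h/2\ge e^2/2>2$. Both values of $\chi$ in (5) therefore equal 1 throughout the last third. So $\dot y=\frac2nb_3$ and $y(k+1)=2+2(k+1)/n$. By induction, $y\to\infty$.

The nested boxes have a common point $\theta^*$. With $w=d_k-\theta^*_{i(t)}\in[-1,1]$, this fixed parameter produces the trajectory just constructed.

**Part (iii).** Define
$$U_\theta=y+\tfrac4n\bar b_3q_\theta,\qquad R=(|z|+2\bar b_2-2\bar b_1-5)_+^2 .$$
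The function $U_\theta$ is smooth, because $q_\theta=0$ near $p=0$ and $\bar b_3q_\theta=0$ near integer times. The properties of $q_\theta$ above give
$$\dot U_\theta\le-\tfrac2nb_3\chi(y)$$
along the closed loop of model $\theta$, from any time and any state in $\mathcal X$.

The function $R$ is $C^1$, because $\bar b_2-\bar b_1$ takes values in $[0,1]$ and vanishes near the integers. Where $R>0$ we have $|z|>3$, so $\operatorname{sign}(z)\,\pi_\theta\le-4$ on the support of $b_1$. The derivative of $|z|+2\bar b_2-2\bar b_1$ is then at most $-2b_1$. Hence $\dot R\le0$.

Let $\gamma=1/(8e^4)$, and set
$$\Omega(s)=\int_0^s\chi(\tau-1)\,\omega(e^{-\tau})\,d\tau,\qquad V_\theta=\gamma n\,\Omega(U_\theta)+R,\qquad\ell=2\gamma\,b_3(t)\,\chi(y-1)\,\omega(e^{-y-4}).$$
Since $y\le U_\theta\le y+4$ and $\chi(y-1)\chi(y)=\chi(y-1)$, inequality (2) holds. The local boundedness conditions are clear, and $V_\theta(0,x_0)=0$. If $\int_0^1\omega(r)\,dr/r=\infty$, then $\Omega$ is unbounded and the oracle is proper.

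Now let $\|\theta-\theta'\|\le r$. The map $\xi\mapsto\xi/\sqrt{1+\bar b_1\xi^2}$ is 1-Lipschitz, so $|q_\theta-q_{\theta'}|\le\min\{1,2e^{y+4}r\}$. Therefore
$$|V_\theta-V_{\theta'}|\le\omega(e^{-y})\min\{1,e^yr\}\le\omega(r). \tag{12}$$
The last step holds because $\omega$ is nondecreasing and, by concavity, $\omega(r)/r$ is nonincreasing.

Along the trajectory of part (ii), $dy=\frac2nb_3\,dt$. Its cost is thus at least
$$\gamma n\int_3^\infty\omega(e^{-y-4})\,dy=\gamma n\int_0^{e^{-7}}\omega(r)\frac{dr}r\ \ge\ \gamma e^{-7}n\int_0^1\omega(r)\frac{dr}r .$$

**Part (iv).** For $\omega\equiv1$ we have $\Omega(s)\ge s-3$. So $V_\theta\le v$ implies $y\le3+v/(\gamma n)$, and the first inequality in (12) gives the claim. ∎
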